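\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\real}{\mathbb{R}}
\newcommand{\rat}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ma}{\mathsf{Max}}
\newcommand{\mi}{\mathsf{Min}}
\newcommand{\Inf}{\mathsf{Inf}}
\newcommand{\Freq}{\mathsf{Freq}}
\newcommand{\Adm}{\mathsf{Adm}}
\newcommand{\val}{\mathsf{val}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\sER}{\mathsf{succ}\text{-}\exists\real}
\newcommand{\mpi}{\underline{\mathsf{mp}}}
\newcommand{\mps}{\overline{\mathsf{mp}}}
\newcommand{\App}{\mathcal{A}}
\newcommand{\ipar}[1]{\par\smallskip\noindent{\em #1}}
\newcommand{\bpar}[1]{\par\smallskip\noindent{\bf #1}}

\begin{document}
\sloppy

\title{\bf Perfect-Information Stochastic Games with Arbitrary Combinations of Mean-Payoff Objectives under Finite-Memory Strategies}
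\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stochastic games on graphs model a controller that faces both an adversary and chance. Chatterjee and Doyen showed that the existence of a finite-memory controller that satisfies a conjunction of mean-payoff conditions with a given probability is coNP-complete. We remove the restriction to conjunctions, and also the restriction to memory that is updated deterministically. Strategies observe states and actions and may use real probabilities. The adversary may be finite-memory or unrestricted.

We prove a normal form for finite-memory strategies. It holds for every bounded Borel payoff that depends only on the states visited infinitely often and on the convex hull of the limit frequency vectors. It implies that hidden, randomly updated memory guarantees no more than deterministically updated memory. It also implies that exponentially many randomly updated memory states suffice, whatever the payoff and the transition probabilities.

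For every Boolean combination of mean-payoff conditions ($\liminf$ or $\limsup$, strict or not) and B\"uchi conditions, we show that an optimal finite-memory strategy exists and that the optimal probability is a rational number of polynomial size. Comparing it with a threshold is complete for $\sER$, a class between NEXPTIME and EXPSPACE. With infinite memory the problem is known to be undecidable.
\end{abstract}

\section{Introduction}

A specification of a reactive system seldom consists only of requirements that must all hold. It may ask for low latency \emph{provided} that the load is moderate, or accept any of several trade-offs between power and throughput. Such specifications are Boolean combinations of bounds on long-run averages. We study how to meet them with a finite-state controller in an environment that is partly hostile and partly random.

\ipar{Games and objectives.}
In a perfect-information stochastic game, each state of a finite graph belongs to player~$\ma$ or to player~$\mi$. The owner picks an action, and the action determines the distribution of the next state. A mean-payoff condition compares the long-run average of a reward with a threshold. A conjunction of such conditions is called a generalized mean-payoff objective.

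\ipar{Various models of finite memory.}
The strategies of~\cite{CD16} choose actions at random and update their memory deterministically. A more general model also updates the memory at random, out of sight of the opponent~\cite{BKW18,MR22}. We treat both models.

\ipar{Computational questions.}
The main question is whether $\ma$ has a finite-memory strategy that satisfies the objective with probability at least $\lambda$ against every opponent. We also ask whether a best finite-memory strategy exists, and how much memory it needs.

\ipar{Previous results.}
The closest results are the following.
\begin{enumerate}
\item {\em Conjunctions.} Chatterjee and Doyen~\cite{CD16} proved that the main question is coNP-complete for generalized mean-payoff objectives. Their upper bound rests on memoryless optimal strategies for $\mi$, obtained from closure under shuffling as in~\cite{GK}. They also show that finite-memory determinacy fails for a combination of mean-payoff and B\"uchi conditions.

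\item {\em Boolean combinations, without chance.} With infinite memory the problem is undecidable~\cite{Vel15}. For pure finite-memory strategies and expressions built from mean payoffs by minimum, maximum and sum, Velner~\cite{Vel14} showed how to compute $\varepsilon$-optimal strategies. He also showed that meeting a threshold exactly is inter-reducible with Hilbert's tenth problem over $\rat$. Recent preprints prove the latter undecidable~\cite{OAI26,BB26}.

\item {\em Memory of strategies.} Exponential memory is necessary for conjunctions~\cite{CD16}, even if it is hidden~\cite{DM26}. The general upper bounds of~\cite{CD16,GK} assume closure under shuffling, which Boolean combinations lack.
\end{enumerate}

\ipar{Our contributions.}
All results concern strategies that observe actions and may use real probabilities. They hold against finite-memory opponents and against unrestricted opponents. The first two apply to all \emph{frequency payoffs} (Section~\ref{sec:def}), with no assumption of convexity, continuity or closure under shuffling.
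\begin{enumerate}
\item {\em Normal form.} Whatever a finite-memory strategy guarantees is also guaranteed by a strategy described by an exponential-size tree of randomized memoryless strategies. Hence the two models of finite memory have the same value (Theorem~\ref{thm:normal}).

\item {\em Memory of strategies.} In a game with $N$ state-action pairs, $2^{O(N^3\log N)}$ memory states suffice with random updates. This is optimal up to the polynomial in the exponent. With deterministic updates we obtain a doubly exponential bound (Theorem~\ref{thm:memory}).

\item {\em Complexity.} For Boolean combinations of mean-payoff and B\"uchi conditions, optimal finite-memory strategies exist and the value is rational (Theorem~\ref{thm:optimal}). The main question is $\sER$-complete (Theorem~\ref{thm:complexity}). The upper bound extends to the expectation of any payoff computed from mean payoffs by arithmetic operations and tests. The lower bound holds for disjunctions of generalized mean-payoff objectives, so the coNP bound of~\cite{CD16} cannot extend to them.
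\end{enumerate}

\ipar{Key technical insights.}
\begin{itemize}
\item We test a strategy of $\ma$ against the opponents that play uniformly on a subset of their actions. Without seeing the memory, $\mi$ can realize suitable mixtures of the resulting frequencies \emph{exactly} (Lemma~\ref{lem:realize}). Exactness matters because payoffs may be discontinuous.
\item $\ma$ can replay the outcomes of these tests against any opponent. When $\mi$ withholds an action that a test needs, she runs the tests in which that action is absent (Lemmas~\ref{lem:complete} and~\ref{lem:sound}).
\item Exponentially many tests are suspended at any time, but they affect the frequencies through a single vector of small dimension. Rounding this vector at random to a vertex of a polytope saves one exponential of memory (Section~\ref{sec:memory}).
\end{itemize}

\ipar{Related works.}
Velner~\cite{Vel14} analyzes finite-memory strategies through convex hulls of cycle averages. Lehrer and Solan~\cite{LS09} show that in a repeated game a closed set is approachable by automata exactly when it contains a convex approachable set. Our use of convexity follows these works. Suspending and resuming strategies at a state of the opponent comes from edge induction~\cite{GZ05,GK,CD16}. Our trees resemble those for Muller games~\cite{Zie98}, and our cyclic pointers are rotor walks~\cite{HP10}. Reducing quantitative to almost-sure questions through value-preserving actions is a known method~\cite{GH10}. Our vertex count follows the arrangement arguments used for Minkowski sums~\cite{GS93} and piecewise-linear networks~\cite{RPK17}. Boolean combinations of constraints on expectations or probabilities~\cite{BKW18,GLM26} form a different problem, since our connectives are evaluated on each play.

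\section{Definitions}\label{sec:def}

\noindent{\bf Stochastic games.}
Let $\Delta(X)$ be the set of probability distributions on a finite set $X$. A \emph{game} has a finite set of states $S=S_{\ma}\uplus S_{\mi}$, a finite set $A$ of at least two actions, a transition function $\delta:S\times A\to\Delta(S)$, and an initial state $s_0$. We put $n=|S|$ and $N=|S||A|$. In complexity statements, all input numbers are rationals written in binary. For $v:S\to\real$ let $\delta v(s,a)=\sum_t\delta(s,a)(t)\,v(t)$. Action $a$ is \emph{$v$-safe} at $s$ if $\delta v(s,a)\ge v(s)$, and \emph{$v$-strict} if the inequality is strict.

\bpar{Plays and strategies.}
A \emph{play} is a sequence $s_0a_0s_1a_1\cdots$. A \emph{strategy} of a player maps each history $s_0a_0\cdots s_i$ that ends in a state of that player to a distribution on $A$.\footnote{Histories in~\cite{CD16} are written as sequences of states, but the strategy built there reads the actions of $\mi$. We make actions explicit. The conventions agree when the successor state reveals the action.}

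A \emph{finite-memory} strategy $\sigma$ of $\ma$ has a finite set $M$, an initial distribution on $M$, a distribution $\sigma(s,m)\in\Delta(A)$ for each $(s,m)\in S_{\ma}\times M$, and an update function $M\times S\times A\times S\to\Delta(M)$. The opponent does not see the memory. The strategy has \emph{deterministic updates} if the initial distribution and all updates are Dirac. We write $\Sigma^{DU}\subseteq\Sigma^{FM}$ for these classes. The classes $\Pi^{DU}\subseteq\Pi^{FM}$ for $\mi$ are defined in the same way, and $\Pi^{all}$ contains all his strategies. Throughout, $\Pi$ is any one of these three classes.

\bpar{Payoffs and objectives.}
For a play $\omega$, let $\Inf(\omega)$ be the set of states that occur infinitely often. Let $\Freq(\omega)\subseteq\Delta(S)$ be the convex hull of the accumulation points of the empirical distributions of $s_0,\dots,s_{i-1}$ as $i\to\infty$. The \emph{outcome} of $\omega$ is the pair $(\Inf(\omega),\Freq(\omega))$.
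\begin{enumerate}
\item A \emph{frequency payoff} is a bounded function $F(T,Y)$ of a set $T\subseteq S$ and a nonempty compact convex set $Y\subseteq\Delta(S)$, such that the induced function on plays is Borel. It does not depend on finite prefixes. It is an \emph{objective} if its values are $0$ and $1$.

\item Given rewards $r_1,\dots,r_k\in\rat^S$, the $\liminf$ and $\limsup$ averages of $r_j$ are
\[
\mpi_j=\min_{y\in\Freq}r_j\cdot y,\qquad \mps_j=\max_{y\in\Freq}r_j\cdot y .
\]
A \emph{Boolean mean-payoff objective} is a Boolean formula, negation included, over the atoms $s\in\Inf$ and comparisons ($\ge$ or $>$) of $\mpi_j$ or $\mps_j$ with rational thresholds.

\item A \emph{mean-payoff circuit} computes a frequency payoff from the numbers $\mpi_j,\mps_j$, the bits $[s\in\Inf]$ and rational constants, with gates $+$, $\times$ and $z\mapsto[z\ge0]$. Boolean mean-payoff objectives are a special case.
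\end{enumerate}

\bpar{Value problems.}
Let $\val_\Pi(\sigma)=\inf_{\pi\in\Pi}\E^{\sigma,\pi}_{s_0}[F]$. The \emph{finite-memory value} is $\sup_{\sigma\in\Sigma^{FM}}\val_\Pi(\sigma)$. Given $\lambda\in\rat$, the \emph{value problem} asks whether this value is at least $\lambda$. The \emph{value-strategy problem} asks whether $\val_\Pi(\sigma)\ge\lambda$ for some $\sigma\in\Sigma^{FM}$.

\bpar{The class $\sER$.}
This class was introduced in~\cite{ZBL23} and lies between NEXPTIME and EXPSPACE. We use three published results.
\begin{enumerate}
\item[(R1)] $\sER$ equals nondeterministic exponential time on a real RAM that can guess real numbers~\cite[Lemma~2]{BDLZ24}.
\item[(R2)] The following problem is $\sER$-complete~\cite[Lemma~6.4]{ZBL23}. The input is a system of equations of the forms $x_i=1/8$, $x_i+x_j=x_l$ and $x_ix_j=x_l$. It is given by Boolean circuits that map the binary number of an equation of each form to the binary indices of its variables. The question is whether there is a solution in $[-1/8,1/8]$.
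\item[(R3)] An existential sentence with $m$ real variables and $p$ polynomials of degree at most $d\ge2$, with real coefficients, can be decided with $(pd)^{O(m)}$ arithmetic operations, comparisons and evaluations of its Boolean part~\cite[Theorem~1.1]{Ren92}.
\end{enumerate}

\bpar{Markov chains and end-components.}
A \emph{class} of a finite Markov chain is a closed recurrent set. Let $P$ be the transition matrix, $r$ a (possibly vector-valued) reward, and $g$ its expected long-run average as a function of the initial state. Then the \emph{Poisson equation} $r+Ph-h=g$ has a solution $h$~\cite{Put94}.

In a finite Markov decision process (MDP), an \emph{end-component} is a nonempty set $D$ of state-move pairs that is closed under successors and strongly connected. A \emph{flow} on $D$ is a distribution on $D$ under which the current state and the next state have the same law. Choosing moves uniformly in $D$ gives a flow that is positive on all of $D$.

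\begin{lemma}\label{lem:ec}
In a finite MDP, let the moves be chosen in any way that depends only on the past. Almost surely, the pairs used infinitely often form an end-component $D$, and every accumulation point of the empirical distribution of pairs is a flow on $D$. If the sequence of pairs is a function of a finite Markov chain, this distribution converges almost surely to a flow that is positive on $D$.
\end{lemma}
\begin{proof}
The first claim is the end-component lemma~\cite{dA97}. Fix a state. The number of entries into it during $i$ steps differs by $o(i)$ from the sum of the conditional probabilities of entering it, by the strong law for bounded martingale differences. This gives the flow condition. The last claim is the ergodic theorem for finite chains.
\end{proof}

\section{Normal-Form Result under Finite-Memory Strategies}\label{sec:normal}

Fix a game, a frequency payoff $F$ and a class $\Pi$. We characterize what finite memory can guarantee by certificates whose size depends only on $N$.

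\ipar{Key ideas of the proof.}
We first determine outcomes that $\mi$ can force against a given finite-memory strategy. We then extract from that strategy a tree that promises only such outcomes. Finally we turn any tree into a strategy that keeps its promise.

\ipar{Menus and trees.}
A \emph{menu} $B$ gives a nonempty set $B(t)\subseteq A$ for each $t\in S_{\mi}$. Menus are ordered by pointwise inclusion. For $\tau:S_{\ma}\to\Delta(A)$, let $M(\tau,B)$ be the Markov chain on $S$ in which $\ma$ plays $\tau$ and $\mi$ plays uniformly in $B$.

In a \emph{tree}, each node carries a menu $B$, a function $\tau$, and a nonempty set $W\subseteq S$ that is closed in $M(\tau,B)$. The root has the full menu and $W=S$. A node has one child for each pair $(t,a)$ with $t\in W\cap S_{\mi}$, $a\in B(t)$ and $|B(t)|\ge2$. The menu of this child is $B$ with $a$ removed from $B(t)$, and its set $W$ contains $t$. Thus a tree has depth at most $N$ and at most $(N+1)^N$ nodes.

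The \emph{classes of a node} are the classes $R\subseteq W$ of $M(\tau,B)$. Classes of different nodes are treated as distinct. Let $x_R$ be the stationary distribution of $R$. Let $X_R$ consist of $x_R$ and of the points $x_{R'}$ for all classes $R'$ of all nodes in the subtrees of the children $(t,a)$ with $t\in R$.

\ipar{Certificates.}
For a finite set $X\subseteq\Delta(S)$ and $x\in X$, define a family $\Adm(x,X)$ of sets as follows.
\begin{itemize}
\item If $\Pi\in\{\Pi^{DU},\Pi^{FM}\}$, it contains the singletons $\{\theta x+(1-\theta)y\}$ with $0<\theta\le1$ and $y\in\conv X$.
\item If $\Pi=\Pi^{all}$, it contains all nonempty compact convex subsets of $\conv X$.
\end{itemize}
A \emph{certificate} is a tree together with a function $v:S\to\real$ such that:
\begin{enumerate}
\item[(C1)] all actions at states of $\mi$, and all actions played by the functions $\tau$, are $v$-safe;
\item[(C2)] for every class $R$ of every node, all points of $X_R$ are supported in $R$;
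\item[(C3)] for every such $R$ and every $Y\in\Adm(x_R,X_R)$, we have $F(R,Y)\ge\max_{t\in R}v(t)$.
\end{enumerate}

\subsection{Outcomes that the opponent can force}

Fix $\sigma\in\Sigma^{FM}$ with memory set $M$. A \emph{configuration} is a pair $(s,m)\in S\times M$. Let $H_B$ be the Markov chain on configurations in which $\ma$ follows $\sigma$ and $\mi$ plays uniformly in $B$. A \emph{$B$-class} is a class $C$ of $H_B$. Let $x_{B,C}$ be the marginal on $S$ of its stationary distribution, and let
\[
X_{B,C}=\{x_{B',C'}\mid B'\subseteq B,\ C'\subseteq C \text{ is a $B'$-class}\}.
\]

\begin{lemma}\label{lem:realize}
Let $C$ be a $B$-class with projection $T$ on $S$, and let $Y\in\Adm(x_{B,C},X_{B,C})$. Then $\mi$ has a strategy that plays in $B$ and yields the outcome $(T,Y)$ almost surely from every configuration of $C$. If $\Pi\neq\Pi^{all}$, the strategy can be taken in $\Pi^{DU}$.
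\end{lemma}

\begin{proof}
Let $P$ be the matrix of $H_B$ on $C$, with stationary distribution $\mu$ and period $p$. While $\mi$ plays in $B$, the configuration stays in $C$ and advances by one cyclic class at each step.

\ipar{Blocks.}
A \emph{block} $\rho$ of length $L$ is a probability distribution on the pure $L$-step strategies of $\mi$ that play in $B$. Let $P_\rho$ be the resulting $L$-step matrix on $C$. Let $r_\rho(c)\in\Delta(S)$ be the expected empirical distribution of the first $L$ states from configuration $c$. Both are affine in $\rho$.

By Kuhn's theorem, $\rho$ is equivalent to choosing each action at random from the history of the current block. So repeating $\rho$ forever is a strategy in $\Pi^{DU}$. If $P_\rho$ is irreducible, with stationary distribution $\mu_\rho$, this strategy yields the outcome $(T,\{x(\rho)\})$ almost surely from all of $C$, where
\[
x(\rho)=\sum_{c\in C}\mu_\rho(c)\,r_\rho(c).
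\]

Let $\App$ be the set of $y\in\Delta(S)$ with the following property: for every $\varepsilon>0$ and all large enough $L$, some block $\rho$ of length $L$ has $\|r_\rho(c)-y\|\le\varepsilon$ for all $c\in C$. This set is closed and convex. It contains $x(\rho)$ whenever $P_\rho$ is irreducible, as one sees by truncating the repetition of $\rho$.

\ipar{Step 1: $X_{B,C}\subseteq\App$.}
Let $C'\subseteq C$ be a $B'$-class with $B'\subseteq B$, and let $\varepsilon>0$. Choose $i_0$ such that, in $H_{B'}$ and from every configuration of $C'$, with probability at least $1/2$ the empirical distribution is within $\varepsilon$ of $x_{B',C'}$ at all times $i\ge i_0$.

Let $\mi$ play in trials. A trial starts with $|C|$ uniform steps in $B$. After them the configuration is in $C'$ with probability bounded away from $0$. Then $\mi$ plays uniformly in $B'$. He starts a new trial as soon as this second part has lasted at least $i_0$ steps and its empirical distribution is more than $\varepsilon$ away from $x_{B',C'}$.

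Given the past, each trial lasts forever with probability bounded away from $0$, so almost surely one does. Hence, for all large $L$, the first $L$ steps of this strategy form a block with $\|r_\rho(c)-x_{B',C'}\|\le2\varepsilon$ for all $c$.

\ipar{Step 2: $x_{B,C}$ is in the relative interior of $\App$.}
Let a linear form $\zeta$ attain its minimum over $\App$ at $x_{B,C}$. It suffices to show that $\zeta$ is constant on $\App$. Since coordinates sum to $1$, we may assume $\zeta\cdot x_{B,C}=0$. View $\zeta$ as a reward on configurations, and take $h$ with $\zeta+Ph-h=0$. For a block $\rho$ of length $L$, put
\[
d_\rho(c)=L\,\zeta\cdot r_\rho(c)+(P_\rho h)(c)-h(c).
\]
Then $d_\rho$ is affine in $\rho$, vanishes for the uniform block, and does not change when uniform steps are appended to $\rho$.

Extend $\rho$ by uniform steps to a block $\rho'$ of length $L'\equiv1\pmod p$. As $L'\to\infty$, the matrix $P_{\rho'}$ converges to the matrix that sends each configuration to $\mu$ conditioned on the next cyclic class. The limit is irreducible and has stationary distribution $\mu$. So $P_{\rho'}$ is eventually irreducible, and $\mu_{\rho'}\to\mu$. Moreover,
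\[
\mu_{\rho'}\cdot d_\rho=\mu_{\rho'}\cdot d_{\rho'}=L'\,\zeta\cdot x(\rho')\ge0 .
\]
Thus $\mu\cdot d_\rho\ge0$ for every block $\rho$.

The uniform block of length $L$ gives positive weight to every pure block of that length. Therefore $\mu\cdot d_\rho=0$ for all pure blocks, and so for all blocks. This gives $|\sum_c\mu(c)\,\zeta\cdot r_\rho(c)|\le2\|h\|_\infty/L$. Hence $\zeta$ vanishes on $\App$.

\ipar{Step 3: every $y$ in the relative interior of $\App$ equals some $x(\rho)$.}
If $\App$ is a single point, take the uniform block of length $1$. Otherwise choose a simplex in $\App$, with vertices $y_j$, that contains a closed ball $O$ of the affine hull of $\App$ with center $y$ and radius $\varepsilon>0$. Choose blocks $\rho_j$ of a common length $L\equiv1\pmod p$ with $\|r_{\rho_j}(c)-y_j\|<\varepsilon$ for all $c$. Mix a small amount of the uniform block into each, preserving these bounds. Since $P^L$ is irreducible, every mixture of the $\rho_j$ now has an irreducible matrix.

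For $z=\sum_j\theta_jy_j$ in the simplex, let $\Phi(z)=x(\sum_j\theta_j\rho_j)$. The map $\Phi$ is continuous, takes values in $\App$, and satisfies $\|\Phi(z)-z\|\le\varepsilon$. So $z\mapsto y+z-\Phi(z)$ maps $O$ into itself. By Brouwer's theorem it has a fixed point $z$, and then $\Phi(z)=y$.

By Steps 1 and 2, the relative interior of $\App$ contains $\theta x_{B,C}+(1-\theta)y$ for all $0<\theta\le1$ and $y\in\conv X_{B,C}$. This proves the lemma for $\Pi\ne\Pi^{all}$.

\ipar{Step 4: unrestricted opponents.}
Let $Y\subseteq\App$ be nonempty, compact and convex. Choose points $y_1,y_2,\dots$ in the relative interior of $\App$ whose set of accumulation points is $Y$. Let $\pi_j$ realize $y_j$ as in Step~3. Choose $i_j$ such that, from every configuration of $C$, the following holds under $\pi_j$ with probability at least $1-2^{-j}$: all of $T$ is visited within $i_j$ steps, and from then on the empirical distribution stays within $1/j$ of $y_j$.

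In phase $j$, let $\mi$ play $\pi_j$ for $L_j$ steps, where $L_j\ge i_j$ and $L_j\ge j\,(i_{j+1}+L_1+\dots+L_{j-1})$. By the Borel--Cantelli lemma, almost surely all but finitely many phases behave as described. The overall empirical distribution is then within $o(1)$ of $y_j$ at the end of phase $j$. It is within $o(1)$ of the segment $[y_j,y_{j+1}]$ throughout phase $j+1$. So the outcome is $(T,Y)$.
\end{proof}

\subsection{From strategies to certificates}

\begin{lemma}\label{lem:complete}
For every $\sigma\in\Sigma^{FM}$ there is a certificate with $v(s_0)\ge\val_\Pi(\sigma)$ and $\inf F\le v\le\sup F$.
\end{lemma}

\begin{proof}
We define $v$, bound the payoff on certain classes, and build the tree from these classes.

\ipar{The function $v$.}
For $\beta\in\Delta(M)$, let $w(s,\beta)$ be the value of $\sigma$ against $\Pi$ when the play starts in $s$ and the memory has law $\beta$. It is an infimum of uniformly bounded linear functions of $\beta$, and so it is continuous. Put $v(s)=\max_\beta w(s,\beta)$. This function has the stated bounds. Call $(s,\beta)$ \emph{top} if $w(s,\beta)=v(s)$.

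Let $(s,\beta)$ be top. If $s\in S_{\ma}$, let $\alpha=\sum_m\beta(m)\sigma(s,m)$. If $s\in S_{\mi}$, let $\alpha$ be the Dirac distribution on any action. Let $\beta_{a,t}$ be the law of the next memory, given action $a$ and successor $t$. After one step, $\mi$ can switch to a nearly optimal reply for each of the finitely many pairs $(a,t)$, without leaving $\Pi$. Therefore
\begin{equation}\label{eq:step}
v(s)\le\sum_{a,t}\alpha(a)\,\delta(s,a)(t)\,w(t,\beta_{a,t})\le\sum_a\alpha(a)\,\delta v(s,a).
\end{equation}
So all actions of $\mi$ are $v$-safe, and every state of $\ma$ has a $v$-safe action.

Call a state \emph{$B$-strict} if it is a state of $\ma$ with a $v$-strict action, or a state $s$ of $\mi$ with a $v$-strict action in $B(s)$. Suppose that $s$ is not $B$-strict and that $\mi$ plays in $B$. Then the right side of~\eqref{eq:step} is at most $v(s)$, so both inequalities are equalities. We obtain:
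\begin{quote}
$(\star)$ If $(s,\beta)$ is top, $s$ is not $B$-strict and $\mi$ plays in $B$, then for every step $(a,t)$ of positive probability, $a$ is $v$-safe and $(t,\beta_{a,t})$ is top.
\end{quote}

\ipar{Clean classes.}
A configuration $(s,m)$ is \emph{clean} if $\beta(m)>0$ for some top pair $(s,\beta)$. Every state has a clean configuration. By $(\star)$, at a clean configuration whose state is not $B$-strict, only $v$-safe actions are played and all successors in $H_B$ are clean. A $B$-class is \emph{clean} if its configurations are clean and none of its states is $B$-strict.

Let $C$ be a clean $B$-class with projection $T$. We claim that
\begin{equation}\label{eq:clean}
F(T,Y)\ge\max_{t\in T}v(t)\qquad\text{for all }Y\in\Adm(x_{B,C},X_{B,C}).
\end{equation}
Take $(s,m)\in C$ and a top pair $(s,\beta)$ with $\beta(m)>0$. Run $\sigma$ from $(s,\beta)$ against the strategy of Lemma~\ref{lem:realize}. Let $\mathcal H_i$ be the history of states and actions after $i$ steps, $s_i$ its last state, and $\beta_i$ the law of the memory given $\mathcal H_i$. The continuation of the strategy of $\mi$ belongs to $\Pi$, and $F$ ignores prefixes. Hence $\E[F\mid\mathcal H_i]\ge w(s_i,\beta_i)$.

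Consider the event that the initial memory is $m$, which has positive probability. On this event the play stays in $C$ and meets no $B$-strict state. So $w(s_i,\beta_i)=v(s_i)$ for all $i$, by $(\star)$. By L\'evy's martingale convergence theorem, $\E[F\mid\mathcal H_i]\to F$ almost surely. Thus $F\ge\limsup_iv(s_i)$ almost surely on the event. The outcome there is $(T,Y)$, which proves~\eqref{eq:clean}.

\ipar{Construction of one node.}
We build each node from its menu $B$ and a \emph{scope} $\Gamma$. The scope is either the set of all clean configurations, as at the root, or a clean $B_0$-class with $B_0\supseteq B$. Let $W$ be the projection of $\Gamma$. In the first case $W=S$. In the second, $\Gamma$ is closed in $H_B$ and $W$ has no $B$-strict state.

Among the clean $B$-classes contained in $\Gamma$, choose a maximal family $C_1,\dots,C_q$ with pairwise disjoint projections $R_1,\dots,R_q$. The family may be empty. Call a state a \emph{target} if it is $B$-strict or lies in some $R_i$.

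Every configuration of $\Gamma$ can reach a target in $H_B$. Indeed, if it reaches no $B$-strict state, then it reaches a clean $B$-class in $\Gamma$, whose projection meets some $R_i$ by maximality. A shortest path to a target stays in $\Gamma$. For $t\in W$, let $c_t\in\Gamma$ be a configuration with state $t$ at least distance from a target, and let $d(t)$ be that distance.

Define $\tau$ at a state $t$ of $\ma$ as follows.
\begin{itemize}
\item If $t\in R_i$, let $\tau(t)=\sum_m\mu_i(t,m)\,\sigma(t,m)/x_{B,C_i}(t)$, where $\mu_i$ is the stationary distribution of $C_i$.
\item If $t\in W$ is $B$-strict, play a $v$-strict action.
\item If $t\in W$ is not a target, let $\tau(t)=\sigma(c_t)$.
\item If $t\notin W$, play any $v$-safe action.
\end{itemize}
All these actions are $v$-safe, and $W$ is closed in $M(\tau,B)$.

The edges of $M(\tau,B)$ that start in $R_i$ are the projections of the edges of $C_i$, so $R_i$ is a class. Summing the stationarity equations of $\mu_i$ over the memory gives $x_{R_i}=x_{B,C_i}$.

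There is no other class in $W$. Every non-target state of $W$ has a successor with smaller $d$, so each class contains a target. It cannot contain a $B$-strict state. Otherwise the expected change of $v$ in one step would be nonnegative everywhere and positive at that state, contradicting stationarity. So the class meets, and hence equals, some $R_i$.

\ipar{The children.}
A child $(t,a)$ receives the scope $C_i$ if $t\in R_i$, and the scope $\Gamma$ otherwise. In both cases the projection of its scope contains $t$. Menus shrink, so the recursion ends.

If $t\in R_i$, every class in the subtree of $(t,a)$ comes from a $B'$-class inside $C_i$ with $B'\subseteq B$. Hence $X_{R_i}\subseteq X_{B,C_i}$. This gives (C2), and together with~\eqref{eq:clean} it gives (C3). Condition (C1) was checked above.
\end{proof}

\subsection{From certificates to strategies}\label{sec:machine}

Fix a certificate. Every node runs its own simulated play, and each step of the real play is assigned to exactly one node.

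\ipar{Local states.}
A \emph{local state} $q$ of a node $\nu$ with labels $B,\tau,W$ consists of a \emph{position} in $W$ and a \emph{pointer} in $B(t)$ for each $t\in S_{\mi}$. The \emph{local chain} of $\nu$ moves as follows. At a position of $\ma$, the action is drawn from $\tau$. At a position $t$ of $\mi$, the action is the pointer at $t$, and this pointer advances in a fixed cyclic order of $B(t)$. The next position is drawn from $\delta$.

In a class of the local chain, all actions of $B(t)$ are used equally often at $t$. So the position frequencies are stationary for $M(\tau,B)$. Their support is strongly connected, so they equal $x_R$ for a class $R$ of $\nu$. Let $g_\nu(q)$ be the expected long-run position frequencies from $q$. This vector is a convex combination of the points $x_R$ of $\nu$. The Poisson equation gives vectors $h_\nu(q)\in\real^S$ with
\begin{equation}\label{eq:poisson}
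e_t+\E[h_\nu(q')]-h_\nu(q)=g_\nu(q),
\end{equation}
where $t$ is the position of $q$, $e_t$ is its unit vector, and $q'$ is the next local state.

\ipar{Global states.}
A \emph{global state} $\gamma$ assigns a local state to each node. If a node has position $t\in S_{\mi}$ with $|B(t)|\ge2$ and pointer $a$ at $t$, its \emph{current child} is $(t,a)$. Otherwise it has no current child. Following current children from a node leads to a last node, whose position we call the \emph{location} of the first. The nodes met in this way from the root form the \emph{branch}.

We call $\gamma$ \emph{consistent} if every non-current child $(t,a)$ of every node has location $t$. The \emph{trace} of $\gamma$ is the list of local states along the branch. Its \emph{potential} is $h(\gamma)=\sum_\nu h_\nu(\gamma(\nu))$.

\ipar{The tree strategy.}
The memory is a consistent global state in which the location of the root is the current state $s$ of the game. Initially the root has position $s_0$ and every child $(t,a)$ has position $t$. At each step one node of the branch, the \emph{mover}, makes a transition of its local chain, using the action and the successor of the real play.
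\begin{itemize}
\item If $s\in S_{\ma}$, the mover is the last node of the branch, and $\ma$ draws her action from its distribution $\tau(s)$.
\item If $s\in S_{\mi}$ and $\mi$ plays $a$, the mover is the first node of the branch with position $s$ and pointer $a$ at $s$.
\end{itemize}
In the second case the mover exists. The last node has position $s$ and a single action left at $s$. Every other action at $s$ was removed along the branch, by a node with position $s$ that points to it.

The invariant is preserved. The former current child of the mover, if any, is $(s,a)$ and has location $s$, so it may become non-current. If the successor is $s'$, the new current child of the mover, if any, has the form $(s',a')$ and has location $s'$. So the mover, and with it the root, has location $s'$. Nodes off the former branch keep their locations.

This defines a strategy in $\Sigma^{DU}$. For Section~\ref{sec:memory} we also allow \emph{redrawing}. Initially and after each step, $\gamma$ may be replaced by a random consistent global state with the same trace and with expected potential $h(\gamma)$. The law of the replacement depends only on $\gamma$.

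\begin{lemma}\label{lem:sound}
The tree strategy, with or without redrawing, has value at least $v(s_0)$ against $\Pi$.
\end{lemma}

\begin{proof}
The memory states form a finite MDP. It has one move when $\ma$ is to play, and one move per action when $\mi$ is. Each state-move pair determines the state of the game and the mover.

\ipar{End-components.}
Let $D$ be an end-component, and let $\nu$ be a node of least depth that is the mover of some pair of $D$. Whenever $\nu$ is on the branch, the mover of a pair of $D$ is $\nu$ or a descendant of $\nu$. Such a step keeps $\nu$ on the branch, and so does redrawing. As $D$ is strongly connected, $\nu$ is on the branch throughout $D$. In particular, its local state changes only when it moves.

From each of its local states in $D$, the node $\nu$ eventually moves along some path of $D$, and $D$ contains all successors of that move. So these local states form a class of the local chain. On this class $g_\nu=x_R$ for a class $R$ of $\nu$, and the position lies in $R$. Every other mover $\nu'$ therefore lies in the subtree of a child $(t,a)$ with $t\in R$, and $g_{\nu'}$ takes its values in $\conv X_R$.

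Let $f$ be a flow on $D$, with marginal $x$ on $S$. Average equation~\eqref{eq:poisson} for the mover over $f$. The term $\E[h_\nu(q')]-h_\nu(q)$ of the mover is the expected change of the potential, also with redrawing. It averages to $0$ because $f$ is a flow. So $x$ is the $f$-average of the vectors $g$ of the movers, and $x\in\conv X_R$.

If $f$ is positive on $D$, then $x=\theta x_R+(1-\theta)y$ with $\theta>0$ and $y\in\conv X_R$. By (C2), such an $x$ has support $R$. Hence the states of the game that occur in $D$ are exactly those of $R$.

\ipar{Expected payoff.}
Let $\pi\in\Pi$. If $\pi$ has finite memory, the play and the two memories form a finite Markov chain. So in all cases Lemma~\ref{lem:ec} shows that the outcome is almost surely $(R,Y)$ for some class $R$ of a node and some $Y\in\Adm(x_R,X_R)$. By (C1), $v(s_i)$ is a bounded submartingale, and so it converges. By (C3), $F\ge\lim_iv(s_i)$ almost surely. Thus $\E[F]\ge v(s_0)$.
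\end{proof}

Lemmas~\ref{lem:complete} and~\ref{lem:sound} give the normal form. Its last assertion holds because certificates for $\Pi^{DU}$ and for $\Pi^{FM}$ are the same.

\begin{theorem}\label{thm:normal}
For every game, frequency payoff, class $\Pi\in\{\Pi^{DU},\Pi^{FM},\Pi^{all}\}$ and $\lambda\in\real$, the following are equivalent:
\begin{enumerate}
\item some $\sigma\in\Sigma^{FM}$ has $\val_\Pi(\sigma)\ge\lambda$;
\item some certificate has $v(s_0)\ge\lambda$;
\item some $\sigma\in\Sigma^{DU}$ has $\val_\Pi(\sigma)\ge\lambda$.
\end{enumerate}
Moreover, these statements hold for $\Pi^{DU}$ if and only if they hold for $\Pi^{FM}$.
\end{theorem}

\ipar{Significance of Theorem~\ref{thm:normal}.}
Our decision problems have the same answers in the model of~\cite{CD16} and in the model with hidden memory. In the latter, even evaluating one given strategy is undecidable. To see this, let $\mi$ spell a word and then stop. Let the memory of $\ma$ run a probabilistic automaton, and let her move to a losing sink if it accepts. This strategy has value at least $\lambda$ exactly when no word is accepted with probability above $1-\lambda$, which is undecidable~\cite{Paz71}. The theorem lets us optimize over all these strategies without evaluating them.

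\begin{theorem}\label{thm:optimal}
If the frequency payoff is an objective, then the finite-memory value is attained by a strategy in $\Sigma^{DU}$. If the transition probabilities are rational, the value is a rational number whose size is polynomial in that of the game.
\end{theorem}

\begin{proof}
Take a certificate from Lemma~\ref{lem:complete}, so that $0\le v\le1$. Let $Z=\{s\mid v(s)=0\}$. Consider the MDP on $S$ whose moves are the $v$-safe actions, and let $u(s)$ be the least probability of never visiting $Z$ from $s$.

In this MDP, $v(s_i)$ stopped at $Z$ is a submartingale in $[0,1]$. Hence $u\ge v$. Every $v$-safe action is $u$-safe, by the optimality equations and because $u=0$ on $Z$. Condition (C3) also holds for $u$. If $R\subseteq Z$, then $u=0$ on $R$. Otherwise $F(R,Y)\ge\max_Rv>0$, so $F(R,Y)=1$.

Thus the same tree with $u$ is a certificate. The function $u$ depends only on $Z$ and on the set of safe actions, so only finitely many functions $u$ arise. By Lemma~\ref{lem:sound}, one that maximizes $u(s_0)$ gives an optimal strategy. Finally, $1-u$ is an optimal reachability probability in an MDP, and so it is rational of polynomial size.
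\end{proof}

\section{Combinations of Mean-Payoff Objectives under Finite-Memory Strategies}

We now prove matching complexity bounds, and then bound the memory.

\subsection{Upper bound}

\begin{lemma}\label{lem:upper}
The value-strategy problem for mean-payoff circuits is in $\sER$.
\end{lemma}

\begin{proof}
By (R1) and Theorem~\ref{thm:normal}, it suffices to guess and check a certificate in exponential time on a real RAM. Guess $v$ and the tree, which has exponentially many real parameters. Compute the classes by graph search and the points $x_R$ by Gaussian elimination. Check the conditions on trees, $v(s_0)\ge\lambda$, (C1) and (C2) directly.

For (C3) we use Carath\'eodory's theorem: each point of $\conv X_R$ is a convex combination of $n$ points of $X_R$. If $\Pi\ne\Pi^{all}$, a violation is witnessed by one such combination and a number $\theta\in(0,1]$. If $\Pi=\Pi^{all}$, a violating set $Y$ can be replaced by the convex hull of $2k$ of its points, namely a minimizer and a maximizer of each reward. So in both cases a violation involves at most $2kn$ points of $X_R$, besides $x_R$.

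There are exponentially many such tuples. For each tuple, the existence of a violation is an existential sentence over the reals. Its variables are the weights, the points they define, the inputs of the circuit and the values of its gates. The sentence has polynomial size and degree at most $2$. By (R3) it is decided in exponential time.
\end{proof}

\subsection{Lower bound}

\ipar{Key ideas.}
We reduce from (R2). Player $\mi$ names a variable, and $\ma$ answers by tossing a coin whose bias encodes its value. By mixing queries, $\mi$ can display several answers in one frequency vector. He obtains a product by asking one query with a frequency that depends on the answer to another.

\begin{lemma}\label{lem:lower}
The value-strategy problem is $\sER$-hard for $\lambda=1$, deterministic transitions, and disjunctions of conjunctions of conditions $\mps_j\ge0$.
\end{lemma}

\begin{proof}
Take a system as in (R2). After padding, its variables are indexed by words in $\{0,1\}^\ell$. We choose $\ell$ polynomial and large enough for one word to hold the number of an equation and the values of all gates of the circuits.

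\ipar{The game.}
The play is a sequence of rounds of $\ell+4$ steps. From $s_0$, player $\mi$ chooses a \emph{channel} $c\in\{0,\dots,4\}$ and moves to a state $b_c$. He then spells a word $i\in\{0,1\}^\ell$ by visiting the states $(c,j,i[j])$ for $j=1,\dots,\ell$. The play proceeds to a state $d_c$, where $\ma$ chooses $d_c^+$ or $d_c^-$, and returns to $s_0$. For $y\in\Delta(S)$ define the linear forms
\[
p_c=y(b_c),\qquad z_c=\tfrac18\big(y(d_c^+)-y(d_c^-)\big).
\]

\ipar{The tests.}
A \emph{test} consists of a condition $\psi$ on five words $i_0,\dots,i_4$, a bit $\kappa$, a linear form $D$, and a \emph{residual}, which is a polynomial in $\xi_1,\dots,\xi_4$. There are six tests, the first line standing for $c=2,3,4$.
\begin{center}\small
\begin{tabular}{llll}
$\psi$ & $\kappa$ & $D$ & residual\\ \hline
$i_c=i_1$ & $0$ & $z_c-z_1$ & $\xi_c-\xi_1$\\
$i_0$ certifies $x_{i_1}=1/8$ & $0$ & $z_1-p_1/8$ & $\xi_1-1/8$\\
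$i_0$ certifies $x_{i_1}+x_{i_2}=x_{i_3}$ & $0$ & $z_1+z_2-z_3$ & $\xi_1+\xi_2-\xi_3$\\
$i_0$ certifies $x_{i_1}x_{i_2}=x_{i_3}$, and $i_4=i_2$ & $1$ & $z_4-z_2-z_3$ & $(1+\xi_1)\xi_4-\xi_2-\xi_3$
\end{tabular}
\end{center}
Here $i_0$ \emph{certifies} an equation if it contains an equation number and correct gate values showing that this equation belongs to the system. Each $\psi$ is written as a 3-CNF of polynomial size. We add to it the clause $(i_c[j]=0)\lor(i_c[j]=1)$ for every $c$ and $j$. In every test, $D$ equals $p$ times the residual when
\begin{equation}\label{eq:ideal}
p_1=p,\qquad z_c=p\,\xi_c\quad(c=1,2,3),\qquad z_4=p\,(1+\kappa\xi_1)\,\xi_4 .
\end{equation}

\ipar{The objective.}
For each test and each sign, put $\eta=\pm D/(9\ell)$. The corresponding \emph{alarm} is the following condition on $y$:
\begin{enumerate}
\item[(a)] $|p_c-p_1|<\eta$ for $c=0,2,3$, and $|p_4-p_1-\kappa z_1|<\eta$; and
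\item[(b)] $\psi$ holds when each literal $i_c[j]=b$ is replaced by $y(c,j,1-b)<\eta$.
\end{enumerate}
Each of the twelve alarms is a 3-CNF of strict homogeneous linear inequalities. So the statement that no alarm holds is a disjunction of polynomially many conjunctions, each of at most $36$ inequalities $r\cdot y\ge0$. To obtain the objective, replace each $r\cdot y\ge0$ by the condition that the $\limsup$ average of $r$ is nonnegative.

The objective holds if no alarm holds at some accumulation point of the empirical distributions. It fails if these distributions converge to a point where an alarm holds.

\ipar{From a solution to a strategy.}
Let $(x_i)$ be a solution. After the word $i$, let $\ma$ choose $d_c^+$ with probability $1/2+4x_i$. This strategy is in $\Sigma^{DU}$. Fix any opponent. Take a subsequence of times along which the empirical distribution converges to some $y$, and the number of rounds per step with channel $c$ and word $i$ converges to some $p_{c,i}$. By the strong law for martingale differences, almost surely every such limit satisfies
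\[
p_c=\sum_ip_{c,i},\qquad z_c=\sum_ip_{c,i}\,x_i,\qquad y(c,j,b)=\sum_{i:\,i[j]=b}p_{c,i}.
\]

Suppose that an alarm holds at $y$, and put $p=p_1$. By (a) and $|z_1|\le p/8$, we have $\eta>0$ and $7p/8-\eta<p_c<9p/8+\eta$ for all $c$. Hence
\[
9\eta\le|D|\le\max_cp_c\le2p+\eta .
\]
So $p\ge4\eta$, and $p_c>2\eta$ for all $c$.

It follows that at most one of $y(c,j,0)$ and $y(c,j,1)$ is below $\eta$. By the added clauses, exactly one is. Let $i_c[j]$ be the other bit. By (b), the words $i_0,\dots,i_4$ satisfy $\psi$. Thus the residual vanishes at $\xi_c=x_{i_c}$.

We have $\sum_{i\ne i_c}p_{c,i}<\ell\eta$, and so $|z_c-p_c\xi_c|\le\ell\eta$. With (a), this gives in turn
\begin{align*}
|z_c-p\,\xi_c|&\le2\ell\eta\qquad(c=1,2,3),\\
|p_4-p(1+\kappa\xi_1)|&\le3\ell\eta,\\
|z_4-p(1+\kappa\xi_1)\xi_4|&\le4\ell\eta .
\end{align*}
Comparing with~\eqref{eq:ideal} yields $9\ell\eta=|D|\le8\ell\eta$, a contradiction. So the strategy wins almost surely.

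\ipar{From a strategy to a solution.}
Let $\sigma\in\Sigma^{FM}$ win almost surely against $\Pi$, and hence against $\Pi^{DU}$. Let $B$ be the full menu, and let $C$ be a $B$-class reachable from an initial configuration. For each channel $c$ and word $i$, take a menu of singletons that always selects $c$ and $i$. It has a class inside $C$. Let $y^{c,i}\in X_{B,C}$ be the frequency vector of that class. At this point $p_c=1/(\ell+4)$, and we define $x_{c,i}=z_c/p_c\in[-1/8,1/8]$.

Suppose that for some test and some words satisfying its $\psi$, the residual at $\xi_c=x_{c,i_c}$ is nonzero. Let $y$ be the convex combination of $y^{0,i_0},\dots,y^{4,i_4}$ with weights proportional to $1,1,1,1,1+\kappa\xi_1$. Then~\eqref{eq:ideal} holds with $p>0$, so $D\ne0$. The differences in (a) are zero, and so are all $y(c,j,1-i_c[j])$. Hence the alarm with $\eta>0$ holds at $y$.

Alarms are open conditions, so this alarm also holds at $\theta x_{B,C}+(1-\theta)y$ for some $\theta\in(0,1]$. Let $\mi$ play uniformly for a fixed number of steps, after which the configuration is in $C$ with positive probability. Let him then switch to the strategy in $\Pi^{DU}$ that Lemma~\ref{lem:realize} gives for this point. The objective fails with positive probability, a contradiction.

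So all these residuals vanish. The first three tests give $x_{c,i}=x_{1,i}$ for $c=2,3,4$. The other three then show that $(x_{1,i})_i$ solves the system.
\end{proof}

By Theorem~\ref{thm:optimal}, the value and value-strategy problems coincide for objectives. With Lemmas~\ref{lem:upper} and~\ref{lem:lower} and Theorem~\ref{thm:normal}, we obtain the following result.

\begin{theorem}\label{thm:complexity}
For stochastic games with Boolean mean-payoff objectives, the value and value-strategy problems are $\sER$-complete. For mean-payoff circuits, the value-strategy problem is $\sER$-complete. This holds whether $\ma$ plays in $\Sigma^{DU}$ or $\Sigma^{FM}$, and whether $\mi$ plays in $\Pi^{DU}$, $\Pi^{FM}$ or $\Pi^{all}$.
\end{theorem}

\begin{remark}
Irrational probabilities cannot be avoided. If $\sigma$ uses only rational probabilities, the numbers $x_{c,i}$ in the last proof are rational. The system $x_1=1/8$, $x_1x_1=x_2$, $x_1x_2=x_3$, $x_4x_4=x_3$ has a solution in $[-1/8,1/8]$ but no rational one. In its game, $\ma$ wins almost surely with finite memory, but not with finite memory and rational probabilities. In particular, Theorem~\ref{thm:complexity} does not decide the problem for pure strategies studied in~\cite{Vel14}.
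\end{remark}

\subsection{Memory bounds for strategies}\label{sec:memory}

\noindent{\bf Lower bound.}
Dantam and Mayr~\cite[Theorem~2]{DM26} give games with $O(k)$ states and a conjunction of $2k$ strict mean-payoff conditions that $\ma$ wins with finite memory. In these games no strategy with fewer than $2^k$ memory states wins almost surely, even if its memory is hidden. For deterministic updates, an exponential lower bound appears in~\cite{CD16}.

\bpar{Upper bound.}
With random updates, exponential memory is enough for every frequency payoff.

\begin{theorem}\label{thm:memory}
For every game, frequency payoff, class $\Pi$ and $\sigma\in\Sigma^{FM}$, a value of at least $\val_\Pi(\sigma)$ is achieved by
\begin{enumerate}
\item a strategy in $\Sigma^{DU}$ with $2^{2^{O(N\log N)}}$ memory states, and
\item a strategy in $\Sigma^{FM}$ with $2^{O(N^3\log N)}$ memory states.
\end{enumerate}
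The constants are absolute.
\end{theorem}

\begin{proof}
Take the certificate of Lemma~\ref{lem:complete}. It has at most $J=(N+1)^N$ nodes, each with at most $Q=n|A|^n$ local states. The tree strategy has at most $Q^J$ memory states, which gives the first bound.

\ipar{Rounding to vertices.}
For a trace $b$, let $K_b\subseteq\real^S$ be the convex hull of the potentials of the consistent global states with trace $b$. For each vertex of $K_b$, choose one such state with that potential, and call it a \emph{representative}. Each potential is a convex combination of vertices. So we can redraw every consistent global state to a representative, and store only representatives. By Lemma~\ref{lem:sound}, the value is at least $v(s_0)$. There are at most $(Q+1)^{N+1}$ traces, and it remains to count the vertices of $K_b$.

\ipar{Support functions.}
For a node $\nu$, a state $t$ and $\zeta\in\real^S$, consider the consistent assignments of local states to the subtree of $\nu$ that give $\nu$ location $t$. Let $\phi_{\nu,t}(\zeta)$ be the maximum of $\zeta\cdot\sum_{\nu'}h_{\nu'}$ over these assignments, where the sum runs over the subtree. If there is no such assignment, let $\phi_{\nu,t}\equiv-\infty$.

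Once the local state $q$ of $\nu$ is fixed, the subtrees of its children can be chosen independently. So $\phi_{\nu,t}$ is a maximum of at most $Q$ candidates. The candidate for $q$ is the sum of
\begin{itemize}
\item $\zeta\cdot h_\nu(q)$,
\item $\phi_{\nu',t'}(\zeta)$ for each non-current child $\nu'=(t',a)$, and
\item $\phi_{\nu',t}(\zeta)$ for the current child $\nu'$.
\end{itemize}
If there is no current child, the last term is absent and $q$ must have position $t$.

\ipar{Counting.}
Suppose that $\real^S$ is covered by full-dimensional polyhedral cones, on each of which all finite $\phi_{\nu,t}$ with $\nu$ of height below $j$ are linear. On one such cone, all finite candidates at height $j$ are linear. Comparing them takes at most $JnQ^2$ hyperplanes. These cut the cone into at most $(JnQ^2+1)^n$ full-dimensional cones, on which the finite functions at height $j$ are linear too. There are at most $N+1$ heights. So we end with at most
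\[
(JnQ^2+1)^{n(N+1)}=2^{O(N^3\log N)}
\]
cones, on each of which every finite $\phi_{\nu,t}$ is linear.

The support function of $K_b$ is a linear function, contributed by the branch, plus the sum of $\phi_{\nu',t'}$ over the non-current children $\nu'=(t',a)$ of branch nodes. It is therefore linear on each cone. Each vertex of $K_b$ is the unique maximizer for a nonempty open set of directions, so it is the gradient of the support function on some cone. Hence there are no more vertices than cones, which gives the second bound.
\end{proof}

\section{Conclusion}

Finite-memory synthesis with randomized strategies in perfect-information stochastic games is decidable for all Boolean combinations of mean-payoff and B\"uchi conditions, and it is $\sER$-complete. For every frequency payoff, hiding the memory does not raise the value, and exponentially many randomly updated memory states suffice. For deterministic updates we have only a doubly exponential upper bound against an exponential lower bound, and we leave this gap open.

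\begin{thebibliography}{99}\small

\bibitem{BKW18} N.~Basset, M.~Kwiatkowska, and C.~Wiltsche. Compositional strategy synthesis for stochastic games with multiple objectives. \emph{Information and Computation}, 2018.

\bibitem{BB26} M.~Bhargava and A.~Burungale. A Diophantine definition of $\mathbb Z$ in $\mathbb Q$. arXiv:2611.16130, 2026.

\bibitem{BDLZ24} M.~Bl\"aser, J.~D\"orfler, M.~Li\'skiewicz, and B.~van der Zander. The existential theory of the reals with summation operators. In \emph{ISAAC}, 2024. arXiv:2405.04697.

\bibitem{CD16} K.~Chatterjee and L.~Doyen. Perfect-information stochastic games with generalized mean-payoff objectives. In \emph{LICS}, 2016. arXiv:1604.06376.

\bibitem{DM26} M.~Dantam and R.~Mayr. Mean-payoff-parity and lifting strategies from MDPs to 2-player stochastic games. In \emph{CONCUR}, 2026. arXiv:2606.19324.

\bibitem{dA97} L.~de Alfaro. \emph{Formal Verification of Probabilistic Systems}. PhD thesis, Stanford University, 1997.

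\bibitem{GH10} H.~Gimbert and F.~Horn. Solving simple stochastic tail games. In \emph{SODA}, 2010.

\bibitem{GK} H.~Gimbert and E.~Kelmendi. Submixing and shift-invariant stochastic games. arXiv:1401.6575.

\bibitem{GZ05} H.~Gimbert and W.~Zielonka. Games where you can play optimally without any memory. In \emph{CONCUR}, 2005.

\bibitem{GLM26} M.~Graf, A.~Lin, and R.~Majumdar. Solving qualitative multi-objective stochastic games. arXiv:2602.12927, 2026.

\bibitem{GS93} P.~Gritzmann and B.~Sturmfels. Minkowski addition of polytopes: computational complexity and applications to Gr\"obner bases. \emph{SIAM J. Discrete Math.}, 1993.

\bibitem{HP10} A.~E. Holroyd and J.~Propp. Rotor walks and Markov chains. In \emph{Algorithmic Probability and Combinatorics}. AMS, 2010.

\bibitem{LS09} E.~Lehrer and E.~Solan. Approachability with bounded memory. \emph{Games and Economic Behavior}, 2009.

\bibitem{MR22} J.~C.~A. Main and M.~Randour. Different strokes in randomised strategies: revisiting Kuhn's theorem under finite-memory assumptions. In \emph{CONCUR}, 2022.

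\bibitem{OAI26} OpenAI. Hilbert's tenth problem over the rational numbers. Preprint, github.com/openai/math, 2026.

\bibitem{Paz71} A.~Paz. \emph{Introduction to Probabilistic Automata}. Academic Press, 1971.

\bibitem{Put94} M.~L. Puterman. \emph{Markov Decision Processes}. Wiley, 1994.

\bibitem{RPK17} M.~Raghu, B.~Poole, J.~Kleinberg, S.~Ganguli, and J.~Sohl-Dickstein. On the expressive power of deep neural networks. In \emph{ICML}, 2017.

\bibitem{Ren92} J.~Renegar. On the computational complexity and geometry of the first-order theory of the reals, Part~I. \emph{J. Symbolic Computation}, 1992.

\bibitem{ZBL23} B.~van der Zander, M.~Bl\"aser, and M.~Li\'skiewicz. The hardness of reasoning about probabilities and causality. In \emph{IJCAI}, 2023. arXiv:2305.09508.

\bibitem{Vel14} Y.~Velner. Finite-memory strategy synthesis for robust multidimensional mean-payoff objectives. In \emph{CSL-LICS}, 2014. arXiv:1209.1007.

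\bibitem{Vel15} Y.~Velner. Robust multidimensional mean-payoff games are undecidable. In \emph{FoSSaCS}, 2015. arXiv:1410.5703.

\bibitem{Zie98} W.~Zielonka. Infinite games on finitely coloured graphs with applications to automata on infinite trees. \emph{Theoretical Computer Science}, 1998.

\end{thebibliography}

\end{document}
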